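# On the performance of a posteriori bounds for affine policies in two-stage adaptive optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** We study two-stage adjustable robust linear problems whose right hand side ranges over a compact convex set $\mathcal U\subset\mathbb R^m_+$. Bertsimas and Bidkhori (2015) bound the loss of affine policies a priori through the symmetry and the simplex dilation factor $\lambda$ of $\mathcal U$. In their experiments, the a posteriori bound never exceeds this geometric bound. We ask whether it has to be so, and answer the question for three standard a posteriori methods. (a) If $\mathcal U$ is a polytope, the dual critical scenarios given by optimal multipliers, one per facet, certify *every* a priori bound that depends on $\mathcal U$ alone. (b) The primal critical scenarios given by the same multipliers always certify $2\sqrt m$, but may certify no ratio below $\sqrt m/3$ on a simplex, where affine policies are optimal. (c) Dual decision rules, for suitable distributions, certify the geometric bound with $\lambda^2$ in place of $\lambda$, and also the ratio $4m^{2/3}$. Both orders in (c) are optimal. On a family of instances with exponentially many recourse variables, no nondegenerate distribution certifies a ratio below $m^{2/3}/21$, although the geometric bound is at most $m^{1/3}$.

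**Keywords** Robust optimization, Affine policies, A posteriori bounds, Simplex dilation factor

## 1 Introduction

The subject of this paper is the two-stage problem

$$
\begin{aligned}
z_{Adapt}(\mathcal U)=\min\ & \mathbf c^T\mathbf x+\max_{\mathbf b\in\mathcal U}\mathbf d^T\mathbf y(\mathbf b)\\
& \mathbf{Ax}+\mathbf{By}(\mathbf b)\ge\mathbf b,\quad \forall\,\mathbf b\in\mathcal U,\\
& \mathbf x,\ \mathbf y(\mathbf b)\ge\mathbf 0 .
\end{aligned}\tag{1}
$$

The matrices $\mathbf A\in\mathbb R^{m\times n_1}$ and $\mathbf B\in\mathbb R^{m\times n_2}$ have arbitrary signs, the costs $\mathbf c,\mathbf d$ are nonnegative, and $\mathcal U\subset\mathbb R^m_+$ is compact and convex. All instances are assumed feasible. Restricting $\mathbf y$ to be affine in $\mathbf b$ (Ben-Tal et al., 2004) gives a tractable problem, with value $z_{Aff}(\mathcal U)$. Since $z_{Adapt}$ is hard to compute, the ratio $z_{Aff}/z_{Adapt}$ has to be estimated, and there are two ways of doing so.

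**A priori bounds.** These hold for a whole class of instances. Bertsimas and Goyal (2012) prove that the ratio is 1 on a simplex, and that it is $O(\sqrt m)$ when $\mathbf A\ge\mathbf 0$. Bertsimas and Bidkhori (2015) prove the geometric bound

$$
z_{Aff}(\mathcal U)\le\Phi(\lambda)\,z_{Adapt}(\mathcal U),\qquad\text{where}\quad \Phi(t):=\frac{t\,(1+\rho/s)}{t+\rho/s}\le t\quad(t\ge1).\tag{2}
$$

Here $\lambda$, $s$ and $\rho$ are the simplex dilation factor, the symmetry and the translation factor of $\mathcal U$. Further bounds exploit dominating sets (Ben-Tal et al., 2020) or the structure of $\mathbf B$ (El Housni and Goyal, 2017, 2021). Leclère (2026) characterizes when affine policies are exact for all affine right hand sides.

**A posteriori bounds.** These compute a number $L\le z_{Adapt}$ for the instance at hand and report $z_{Aff}/L$. We say that $L$ *certifies* $\gamma$ if $z_{Aff}\le\gamma L$. There are three standard choices of $L$.

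- Kuhn et al. (2011) apply linear decision rules to a dual problem, which depends on a distribution on $\mathcal U$.
- Hadjiyiannis et al. (2011) solve (1) over scenarios that are binding for the optimal affine policy. We call these *primal critical scenarios*.
- Bertsimas and de Ruiter (2016) also use the binding scenarios of a dualized formulation, and report stronger bounds. We call these *dual critical scenarios*.

A constraint can be binding at many scenarios. Throughout, we use the scenarios specified by optimal Lagrange multipliers, and we make no claim about other ways of breaking ties.

**Comparing the two.** Bertsimas and Bidkhori (2015, Table 4) list both kinds of bounds for nine inventory instances. The a posteriori bound is smaller every time, in one case by 2.06 against 2.07. Hadjiyiannis et al. (2011) likewise outperform the known worst-case bounds in most of their tests. Inequality (2) does not explain this, because it says nothing about $L$. Is an a posteriori bound guaranteed to be as good as the geometric one?

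Our contribution is to show that the three methods give three different answers. Let $\alpha(\mathcal U)\le\Phi(\lambda)$ be the best a priori bound that depends on $\mathcal U$ alone.

1. On a polytope, dual critical scenarios always certify $\alpha(\mathcal U)$ (Theorem 1). The certificate is a linear program with one constraint per facet. It needs neither $\lambda$ nor a simplex. For a down-closed convex set and given optimal multipliers, $m+1$ of these constraints and one conic constraint certify $2\alpha(\mathcal U)$ (Theorem 2).
2. Primal critical scenarios admit no guarantee in terms of $\lambda$, $s/\!\operatorname{sym}(\text{simplex})$ or any other measure of closeness to a simplex. Their worst case has order $\sqrt m$, and it occurs on the standard simplex (Theorem 3).
3. For suitable distributions, dual decision rules certify $\Phi(\lambda^2)$ and $4m^{2/3}$ (Theorem 4). Neither the square nor the exponent $2/3$ can be improved, even if the distribution is chosen among all nondegenerate ones with full knowledge of the instance (Theorem 5). The instances that show this have exponentially many recourse variables and matrices with negative entries.

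Apart from exactness on a simplex, we know of no earlier approximation guarantee for these lower bounds. The closest work is Leclère (2026). He observes that the multipliers map nonnegative affine functions to dual recourse solutions, and applies this to the barycentric coordinates of a simplex to prove exactness. Theorem 1 is a quantitative form of that argument for arbitrary sets. Reweighting by a nonnegative affine function is also the conditioning step of Lovász and Schrijver (1991).

Section 2 collects the geometric tools. Sections 3, 4 and 5 treat the three methods in turn, and Section 6 compares them.

## 2 Geometric Preliminaries

We assume that $\mathcal U$ has more than one point. We write $\mathbf e$ for the vector of ones, $\mathbf e_j$ for the unit vectors, and $\Delta_k:=\{\mathbf b\in[0,1]^m:\mathbf e^T\mathbf b\le k\}$ for the budgeted set. The cone of affine functions that are nonnegative on $\mathcal U$ is denoted by $\mathcal F$. Two functions that agree on $\mathcal U$ are identified.

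### 2.1 The Geometric Bound

The symmetry $s$ is the largest number for which some $\mathbf b_0\in\mathcal U$ satisfies $\mathbf b_0+s(\mathbf b_0-\mathbf b)\in\mathcal U$ for all $\mathbf b\in\mathcal U$. We fix such a *point of symmetry* $\mathbf b_0$. It lies in the relative interior of $\mathcal U$. The translation factor $\rho$ is the least nonnegative number with $\mathcal U-(1-\rho)\mathbf b_0\subset\mathbb R^m_+$. The simplex dilation factor $\lambda$ is the least number for which some simplex $S\ni\mathbf b_0$, of the same dimension as $\mathcal U$, satisfies

$$
S\subset\mathcal U\subset\mathbf b_0+\lambda(S-\mathbf b_0).\tag{3}
$$

These definitions give $\mathbf b\le(1+\rho/s)\mathbf b_0$ on $\mathcal U$ (Bertsimas et al., 2011). Consequently, as in Lemma 6 of Bertsimas and Bidkhori (2015),

$$
\Phi(t)\Big(\mathbf b_0+\frac{\mathbf b-\mathbf b_0}{t}\Big)=\frac{(1+\rho/s)\big(\mathbf b+(t-1)\mathbf b_0\big)}{t+\rho/s}\ \ge\ \mathbf b,\qquad \mathbf b\in\mathcal U,\ t\ge1.\tag{4}
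$$

Let $\mathbf v_i$ be the vertices of $S$ and $g_i$ its barycentric coordinates. By (3), the functions

$$
\hat g_i(\mathbf b):=g_i\big(\mathbf b_0+(\mathbf b-\mathbf b_0)/\lambda\big)\tag{5}
$$

belong to $\mathcal F$. They satisfy $\sum_i\hat g_i=1$ and $\sum_i\hat g_i(\mathbf b)\mathbf v_i=\mathbf b_0+(\mathbf b-\mathbf b_0)/\lambda$.

### 2.2 The Cover Factor of a Convex Set

An *$\alpha$-cover* of $\mathcal U$ is a finite family of pairs $(f_i,\mathbf u_i)\in\mathcal F\times\mathcal U$ such that

$$
\sum_i f_i(\mathbf b)=\alpha\quad\text{and}\quad\sum_i f_i(\mathbf b)\,\mathbf u_i\ge\mathbf b,\qquad\forall\,\mathbf b\in\mathcal U .
$$

It suffices to have $\sum_i f_i\le\alpha$, since the function $\alpha-\sum_if_i$ can be added with any point of $\mathcal U$. The *cover factor* $\alpha(\mathcal U)$ is the infimum of the $\alpha$ for which a cover exists.

**Lemma 1** *Every instance satisfies $z_{Aff}(\mathcal U)\le\alpha(\mathcal U)\,z_{Adapt}(\mathcal U)$. No smaller constant is valid, even for the instances with $\mathbf A=\mathbf 0$ and $\mathbf B\ge\mathbf 0$.*

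**Proof** Take an $\alpha$-cover and a feasible solution $\mathbf x,\mathbf y(\cdot)$. The affine solution $\alpha\mathbf x$, $\sum_if_i(\mathbf b)\mathbf y(\mathbf u_i)$ is feasible, and it costs at most $\alpha$ times as much.

Conversely, fix $\varepsilon>0$ and choose a polytope $P\subset\mathcal U$ with $\mathcal U\subset\mathbf b_0+(1+\varepsilon)(P-\mathbf b_0)$. Every point of $\mathcal U$ is then dominated by a point of $(1+\varepsilon)P$. Let $\mathbf A=\mathbf 0$ and $\mathbf d=\mathbf e$, and let the columns of $\mathbf B$ be the vertices of $P$. Then $0<z_{Adapt}\le1+\varepsilon$. A feasible affine policy of cost $\alpha$ is an $\alpha$-cover, so $z_{Aff}\ge\alpha(\mathcal U)$. ■

We use the following notation twice. Let $\beta_j:=\max_{\mathcal U}b_j$, attained at $\mathbf u^j\in\mathcal U$. Coordinates with $\beta_j=0$ need no covering and are omitted from all sums. Let $\mathbf p^*$ maximize $\sum_j\log b_j$ over $\mathcal U$. The first-order condition gives

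$$
\sum_j b_j/p^*_j\le m,\qquad\forall\,\mathbf b\in\mathcal U.\tag{6}
$$

The next lemma restates (2). It also proves the $O(\sqrt m)$ bound of Bertsimas and Goyal (2012) for arbitrary $\mathbf A$, by a threshold construction in the style of Ben-Tal et al. (2020).

**Lemma 2** $\alpha(\mathcal U)\le\min\{\Phi(\lambda),\,2\sqrt m\}$.

**Proof** By (4), the pairs $(\Phi(\lambda)\hat g_i,\mathbf v_i)$ form a $\Phi(\lambda)$-cover.

For the second bound let $J:=\{j:p^*_j\le\beta_j/\sqrt m\}$. The pairs $(b_j/\beta_j,\mathbf u^j)$, $j\in J$, cover the coordinates in $J$. By (6), their functions sum to at most $\sqrt m$. The pair $(\sqrt m,\mathbf p^*)$ covers the other coordinates. ■

### 2.3 The Multipliers of the Affine Problem

A *system of multipliers* $\mathcal Z$ consists of weights $w_j\ge0$ for $j\le m$, weights $\sigma_l\ge0$ for $l\le n_2$, and points $\bar{\mathbf b},\mathbf b^j,\tilde{\mathbf b}^l\in\mathcal U$, such that

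$$
\mathbf A^T\mathbf w\le\mathbf c,\qquad \sum_jB_{jl}\,w_j\binom{1}{\mathbf b^j}+\sigma_l\binom{1}{\tilde{\mathbf b}^l}=d_l\binom{1}{\bar{\mathbf b}}\quad\forall\, l.\tag{7}
$$

Its value is $\operatorname{val}(\mathcal Z):=\sum_jw_jb^j_j$. For every feasible affine solution, (7) gives

$$
\mathbf d^T\mathbf y(\bar{\mathbf b})\ \ge\ \sum_jw_j\big(\mathbf{By}(\mathbf b^j)\big)_j\ \ge\ \operatorname{val}(\mathcal Z)-\mathbf c^T\mathbf x .
$$

Hence $\operatorname{val}(\mathcal Z)\le z_{Aff}(\mathcal U)$. We call $\mathcal Z$ *optimal* if equality holds.

Optimal multipliers exist when $\mathcal U$ is a polytope. Indeed, write the affine problem in epigraph form, with its constraints imposed at the vertices of $\mathcal U$, and take the linear programming dual. Grouping the dual variables by constraint gives (7). The point $\bar{\mathbf b}$ belongs to the objective, $\mathbf b^j$ to row $j$, and $\tilde{\mathbf b}^l$ to the constraint $y_l\ge0$. This duality is known (Ardestani-Jaafari and Delage, 2021; Leclère, 2026).

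## 3 On the Performance of Dual Critical Scenarios

Fix multipliers $\mathcal Z$. For $f\in\mathcal F$, define $\boldsymbol\omega(f)\in\mathbb R^m_+$ by $\omega_j(f):=w_jf(\mathbf b^j)$. Applying $f$ to (7) gives

$$\mathbf B^T\boldsymbol\omega(f)\le f(\bar{\mathbf b})\,\mathbf d .$$

So, up to scaling, $\boldsymbol\omega(f)$ is a point or a recession direction of the dual recourse set $\{\boldsymbol\omega\ge\mathbf 0:\mathbf B^T\boldsymbol\omega\le\mathbf d\}$. This set is the uncertainty set in the formulation of Bertsimas and de Ruiter (2016). The vectors $\boldsymbol\omega(f)$, with $f$ defining a facet of $\mathcal U$, are our dual critical scenarios.

If $\mathbf x,\mathbf y(\cdot)$ is feasible and $t=\max_{\mathcal U}\mathbf d^T\mathbf y(\mathbf b)$, then $f(\bar{\mathbf b})t\ge\boldsymbol\omega(f)^T\mathbf{By}(\mathbf b)\ge\boldsymbol\omega(f)^T(\mathbf b-\mathbf{Ax})$ for all $\mathbf b\in\mathcal U$. This is the Benders cut

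$$
\ell(f):=f(\bar{\mathbf b})\,t+\boldsymbol\omega(f)^T\mathbf{Ax}\ \ge\ \max_{\mathbf b\in\mathcal U}\boldsymbol\omega(f)^T\mathbf b .\tag{8}
$$

We obtain the lower bound

$$
L_{D}(\mathcal Z):=\inf\{\mathbf c^T\mathbf x+t:\ \mathbf x\ge\mathbf 0,\ \text{(8) holds for all }f\in\mathcal F\}\ \le\ z_{Adapt}(\mathcal U).
$$

The left side of (8) is linear in $f$ and the right side is sublinear. It therefore suffices to impose (8) on generators of $\mathcal F$. For a polytope, $L_D$ is thus a linear program in $n_1+1$ variables with one cut per facet. Each cut requires one linear optimization over $\mathcal U$.

**Theorem 1** *For every instance and all multipliers, $\operatorname{val}(\mathcal Z)\le\alpha(\mathcal U)L_D(\mathcal Z)$. In particular, if $\mathcal U$ is a polytope and $\mathcal Z$ is optimal, then*

$$
L_D(\mathcal Z)\le z_{Adapt}(\mathcal U)\le z_{Aff}(\mathcal U)\le\alpha(\mathcal U)\,L_D(\mathcal Z)\le\Phi(\lambda)\,L_D(\mathcal Z).
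$$

*Over all instances on a given polytope, $z_{Aff}/L_D$ and $z_{Aff}/z_{Adapt}$ have the same supremum.*

**Proof** Let $(\mathbf x,t)$ be feasible for $L_D$ and let $(f_i,\mathbf u_i)$ be an $\alpha$-cover. Since $\mathbf A^T\mathbf w\le\mathbf c$, we have $\mathbf c^T\mathbf x+t\ge\ell(1)$. Sum the cuts of the functions $f_i$, and evaluate the $i$th right side at $\mathbf u_i$:

$$
\alpha\,\ell(1)=\sum_i\ell(f_i)\ \ge\ \sum_i\boldsymbol\omega(f_i)^T\mathbf u_i=\sum_jw_j\Big(\sum_if_i(\mathbf b^j)\mathbf u_i\Big)_j\ \ge\ \sum_jw_jb^j_j .
$$

This proves the first claim. The others follow from Lemmas 1 and 2. ■

The cover appears only in the analysis. One linear program therefore certifies (2), and any other a priori bound in terms of $\mathcal U$, without our knowing the bound or its proof.

**Budgeted uncertainty set.** Let $m=k^2$ with $k\ge2$, and let $\alpha=(k+1)/2$. Consider the pairs

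$$
\Big(\frac{\alpha b_j}{k},\ \frac{k\mathbf e_j+\mathbf e}{k+1}\Big)\quad(j\le m)\qquad\text{and}\qquad\Big(\alpha\Big(1-\frac{\mathbf e^T\mathbf b}{k}\Big),\ \frac{\mathbf e}{k}\Big).
$$

They form an $\alpha$-cover of $\Delta_k$, because coordinate $j$ of $\sum_i f_i(\mathbf b)\mathbf u_i$ is at least $(b_j+1)/2\ge b_j$. Hence $2m+1$ cuts certify $(k+1)/2$ on every instance. This is the geometric bound listed in the first six rows of Table 4 of Bertsimas and Bidkhori (2015).

**Sets with many facets.** Let $L_D'(\mathcal Z)\le L_D(\mathcal Z)$ be the relaxation that keeps (8) only for $f\in\{1,b_1,\dots,b_m\}$, and otherwise asks only that $\ell(f)\ge0$ for all $f\in\mathcal F$. The latter requirement is the single conic constraint

$$
t\binom{1}{\bar{\mathbf b}}+\sum_jw_j(\mathbf{Ax})_j\binom{1}{\mathbf b^j}\in\operatorname{cone}(\{1\}\times\mathcal U).
$$

We call $\mathcal U$ *down-closed* if $\mathbf 0\le\mathbf b'\le\mathbf b\in\mathcal U$ implies $\mathbf b'\in\mathcal U$. Examples are the nonnegative parts of $p$-norm balls and their intersections.

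**Theorem 2** *If $\mathcal U$ is down-closed, then $\operatorname{val}(\mathcal Z)\le2\alpha(\mathcal U)L_D'(\mathcal Z)$ for all multipliers $\mathcal Z$.*

**Proof** Take an $\alpha$-cover and write $f_i(\mathbf b)=f_i(\mathbf 0)+(\mathbf a_i^+-\mathbf a_i^-)^T\mathbf b$, where $\mathbf a_i^\pm\ge\mathbf 0$ have disjoint supports. Setting to zero the coordinates of $\mathbf b\in\mathcal U$ in the support of $\mathbf a_i^+$ gives a point of $\mathcal U$. Hence $(\mathbf a_i^-)^T\mathbf b\le f_i(\mathbf 0)$.

The functions $\tilde f_i(\mathbf b):=f_i(\mathbf 0)+(\mathbf a_i^+)^T\mathbf b$ therefore satisfy $f_i\le\tilde f_i\le f_i+f_i(\mathbf 0)$ on $\mathcal U$. In particular $2\alpha-\sum_i\tilde f_i\in\mathcal F$. Each $\tilde f_i$ is a nonnegative combination of $1,b_1,\dots,b_m$, so its cut holds at every $(\mathbf x,t)$ feasible for $L'_D$. At such a point,

$$
2\alpha(\mathbf c^T\mathbf x+t)\ge2\alpha\,\ell(1)\ge\sum_i\ell(\tilde f_i)\ge\sum_i\boldsymbol\omega(f_i)^T\mathbf u_i\ge\operatorname{val}(\mathcal Z).\qquad ■
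$$

## 4 On the Performance of Primal Critical Scenarios

The primal critical scenarios of $\mathcal Z$ are $\bar{\mathbf b}$ and those points $\mathbf b^j,\tilde{\mathbf b}^l$ that have positive weight. Let $\mathcal U_{\mathcal Z}$ be their convex hull. By convexity, solving (1) over these finitely many scenarios gives

$$L_P(\mathcal Z):=z_{Adapt}(\mathcal U_{\mathcal Z})\le z_{Adapt}(\mathcal U).$$

**Theorem 3**

*(a) For every instance and all multipliers, $\operatorname{val}(\mathcal Z)\le2\sqrt m\,L_P(\mathcal Z)$.*

*(b) For every $m\ge2$ there is an instance on the simplex $\Delta_1$, with $n_1=m$ and $n_2=m(m-1)$, in which all optimal multipliers satisfy $z_{Aff}\ge\frac{\sqrt m}{3}L_P(\mathcal Z)$.*

**Proof** (a) After the points of weight zero are replaced by $\bar{\mathbf b}$, the system $\mathcal Z$ is also a system of multipliers for $\mathcal U_{\mathcal Z}$. Hence $\operatorname{val}(\mathcal Z)\le z_{Aff}(\mathcal U_{\mathcal Z})$. If $\mathcal U_{\mathcal Z}$ is a point, this value equals $L_P$. Otherwise apply Lemmas 1 and 2 to $\mathcal U_{\mathcal Z}$.

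(b) We use the network lot-sizing model of Bertsimas and de Ruiter (2016) on the complete graph. Stock costs $\kappa:=1/\sqrt m$ per unit at each of $m$ nodes, and shipping between two nodes costs 1 per unit. Thus $\mathbf A=\mathbf I$, $\mathbf c=\kappa\mathbf e$ and $\mathbf d=\mathbf e$, and $\mathbf B$ has a column $\mathbf e_j-\mathbf e_l$ for each ordered pair $j\ne l$.

We first determine the optimal multipliers. Given any multipliers, put

$$\Omega_{ij}:=w_jb^j_i,\qquad q_i:=\min_j\Omega_{ij},\qquad D_i:=\Omega_{ii}-q_i.$$

By (7), $\Omega_{ij}-\Omega_{il}\le\bar b_i$ for all $j,l$. Hence $0\le D_i\le\bar b_i$ and $\sum_iD_i\le1$. Moreover,

$$
\kappa\ge w_j\ge\sum_i\Omega_{ij}\ge\mathbf e^T\mathbf q+D_j\qquad\forall\, j.\tag{9}
$$

Averaging (9) over $j$ gives

$$
\operatorname{val}(\mathcal Z)=\mathbf e^T\mathbf q+\sum_jD_j\le\kappa+\Big(1-\frac1m\Big)\sum_jD_j\le\kappa+1-\frac1m .
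$$

Equality throughout forces $\sum_j D_j=1$ and equality in (9) for every $j$. Then $D_j=\bar b_j=1/m$, $w_j=\kappa$, and $\Omega_{ij}=q_i$ for $i\ne j$. Together with (7), this yields

$$
\bar{\mathbf b}=\frac{\mathbf e}{m},\qquad\mathbf b^j=\frac{\mathbf q+\mathbf e_j/m}{\kappa},\qquad\tilde{\mathbf b}^{(j,l)}=\frac{\mathbf e-\mathbf e_j+\mathbf e_l}{m},\qquad\sigma_{(j,l)}=1,
$$

where $\mathbf q\ge\mathbf 0$ and $\mathbf e^T\mathbf q=\kappa-1/m$. Conversely, every such $\mathbf q$ defines multipliers of value $\kappa+1-1/m$. These are therefore exactly the optimal multipliers, and $z_{Aff}=\kappa+1-1/m\ge1$.

Now store $\mathbf x=\mathbf q/\kappa+\mathbf e/m$, at a cost of at most $2\kappa$.

- Scenario $\bar{\mathbf b}$ needs no shipping.
- Scenario $\tilde{\mathbf b}^{(j,l)}$ is served by shipping $1/m$ from node $j$ to node $l$.
- Scenario $\mathbf b^j$ leaves a shortage of $\kappa-1/m$ at node $j$ and a total surplus of $1-1/m$ elsewhere. It is served at a cost below $\kappa$.

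Hence $L_P(\mathcal Z)\le3\kappa=3/\sqrt m$. ■

In (b) we have $\lambda=1$, and Theorem 1 shows that the same multipliers give $L_D=z_{Aff}$. The proof of (a) explains the contrast. Passing to primal scenarios keeps $\mathbf A,\mathbf B,\mathbf c,\mathbf d$ and changes the uncertainty set. So $L_P$ inherits any guarantee that holds for these data on all uncertainty sets, but not a guarantee that comes from the shape of $\mathcal U$.

## 5 On the Power of Dual Decision Rules

Let $\boldsymbol\xi$ have distribution $\mu$ on $\mathcal U$. We call $\mu$ *nondegenerate* if its support affinely spans the affine hull of $\mathcal U$. This is the nonsingularity of the moment matrix on which the method of Kuhn et al. (2011) relies.

Applied to the epigraph form of (1), that method keeps $\mathbf y$ affine. It relaxes each constraint $h(\mathbf b)\ge0$ on $\mathcal U$ to $\mathbb E[f(\boldsymbol\xi)h(\boldsymbol\xi)]\ge0$ for all $f\in\mathcal F$. Since $h$ is affine, the resulting bound is

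$$
L_\mu:=z_{Aff}(\mathcal U_\mu),\qquad\mathcal U_\mu:=\big\{\mathbb E[f(\boldsymbol\xi)\boldsymbol\xi]:\ f\in\mathcal F,\ \mathbb Ef(\boldsymbol\xi)=1\big\}\subset\mathcal U .
$$

The set $\mathcal U_\mu$ is an affine image of the polar of $\mathcal U$ about the mean. It is compact and convex, and it is a polytope when $\mathcal U$ is. It depends only on the first two moments of $\mu$, so by Carathéodory's theorem we may take $\mu$ finitely supported whenever convenient.

To see that $L_\mu\le z_{Adapt}(\mathcal U)$, project a feasible policy onto the affine functions in $L^2(\mu)$. The projection does not change $\mathbb E[fh]$ for any slack $h$ and any affine $f$.

### 5.1 Upper Bounds

**Lemma 3** *Let $K(\boldsymbol\xi,\mathbf b)$ be affine in each argument and nonnegative on $\mathcal U\times\mathcal U$. Suppose that $\mathbb EK(\boldsymbol\xi,\mathbf b)\le\gamma$ and $\mathbb E[K(\boldsymbol\xi,\mathbf b)\boldsymbol\xi]\ge\mathbf b$ for all $\mathbf b\in\mathcal U$. Then $z_{Aff}(\mathcal U)\le\gamma L_\mu$.*

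**Proof** By adding $\gamma-\mathbb EK(\boldsymbol\xi,\mathbf b)$ to $K$, we may assume that $\mathbb EK(\boldsymbol\xi,\mathbf b)=\gamma$. Then $R(\mathbf b):=\mathbb E[K(\boldsymbol\xi,\mathbf b)\boldsymbol\xi]/\gamma$ is an affine map from $\mathcal U$ to $\mathcal U_\mu$, and $\gamma R(\mathbf b)\ge\mathbf b$. Let $\mathbf x,\mathbf y(\cdot)$ be an affine solution on $\mathcal U_\mu$. Then $\gamma\mathbf x,\ \gamma\mathbf y(R(\cdot))$ is an affine solution on $\mathcal U$ of at most $\gamma$ times the cost. ■

**Theorem 4** *There are nondegenerate distributions $\mu_1$ and $\mu_2$, depending only on $\mathcal U$, such that every instance satisfies*

$$
z_{Aff}(\mathcal U)\le\Phi(\lambda^2)\,L_{\mu_1}\qquad\text{and}\qquad z_{Aff}(\mathcal U)\le4m^{2/3}L_{\mu_2}.
$$

**Proof** Let $\mu_1$ put mass $\theta_i:=g_i(\mathbf b_0)$ on the vertex $\mathbf v_i$ of $S$. These masses are positive, by (3) and because $\mathbf b_0$ is in the relative interior of $\mathcal U$. The mean is $\mathbf b_0$. From (5),

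$$
\mathbb E\hat g_i(\boldsymbol\xi)=\theta_i,\qquad\mathbb E[\hat g_i(\boldsymbol\xi)\boldsymbol\xi]=\theta_i\big(\mathbf b_0+(\mathbf v_i-\mathbf b_0)/\lambda\big).
$$

The kernel $K(\boldsymbol\xi,\mathbf b):=\sum_i\hat g_i(\boldsymbol\xi)\hat g_i(\mathbf b)/\theta_i$ is nonnegative on $\mathcal U\times\mathcal U$. It satisfies $\mathbb EK=1$ and $\mathbb E[K\boldsymbol\xi]=\mathbf b_0+(\mathbf b-\mathbf b_0)/\lambda^2$. By (4), Lemma 3 applies to $\Phi(\lambda^2)K$.

Let $\mu_2$ be the equal mixture of three distributions: the point mass at $\mathbf p^*$, the uniform distribution on the points $\mathbf u^j$, and any nondegenerate distribution. Its mean $\mathbf p$ satisfies $\mathbf p\ge\mathbf p^*/3$. Using (6), we have

$$\sum_jb_j/p_j\le3m\quad\text{on }\mathcal U,\qquad \mathbb E\xi_j^2\ge\beta_j^2/(3m).$$

Put $\tau:=1/(3m^{2/3})$ and $J:=\{j:p_j\le\tau\beta_j\}$, and define

$$
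K(\boldsymbol\xi,\mathbf b):=\frac1\tau+\sum_{j\in J}\frac{\xi_jb_j}{\mathbb E\xi_j^2}.
$$

Coordinate $j$ of $\mathbb E[K\boldsymbol\xi]$ is at least $b_j$ if $j\in J$, and at least $p_j/\tau>\beta_j$ otherwise. Finally,

$$
\mathbb EK\le\frac1\tau+3m\sum_{j\in J}\frac{p_j^2}{\beta_j^2}\cdot\frac{b_j}{p_j}\le\frac1\tau+9m^2\tau^2=4m^{2/3}.
$$

Lemma 3 completes the proof. ■

### 5.2 A Matching Lower Bound

Fix an integer $k\ge2$ and let $m=k^3$. Write $\mathbf o:=\mathbf e/m$ and $\Pi\boldsymbol\zeta:=\boldsymbol\zeta-(\mathbf e^T\boldsymbol\zeta)\mathbf o$. Define the polytope

$$
V:=\operatorname{conv}\Big(\{\mathbf e_1,\dots,\mathbf e_m\}\ \cup\ \big(\mathbf o+k^{-1}\Pi\Delta_{k^2}\big)\ \cup\ \big(\mathbf o-k^{-2}\Pi\Delta_{k^2}\big)\Big).
$$

It lies in the hyperplane $\mathbf e^T\mathbf v=1$. We call the points of the second and third families *flat*. Their purpose is to prevent any distribution from isolating many of the unit vectors by affine reweighting. Lemma 5 below makes this precise.

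Let $\mathcal C:=\operatorname{cone}(V)$, which contains $\mathbb R^m_+$. Write $\mathbf x\preceq\mathbf x'$ if $\mathbf x'-\mathbf x\in\mathcal C$. For $\boldsymbol\zeta\in\Delta_{k^2}$, the definition of $V$ gives

$$
-k\,\mathbf o\preceq\Pi\boldsymbol\zeta\preceq k^2\mathbf o,\qquad\text{and hence}\qquad(\mathbf e^T\boldsymbol\zeta-k)\,\mathbf o\preceq\boldsymbol\zeta\preceq2k^2\mathbf o.\tag{10}
$$

In particular, every flat point is $\preceq(k+1)\mathbf o$.

In the next two lemmas, $\mathbf p\in V$ and $K$ is a bilinear form on $\mathbb R^m$ such that

$$
K\ge0\ \text{ on }\ \mathcal C\times\mathcal C,\qquad K(\mathbf p,\mathbf x)=\mathbf e^T\mathbf x\quad\forall\,\mathbf x\in\mathbb R^m.\tag{11}
$$

Thus $K$ is $\preceq$-monotone in either argument when the other one lies in $\mathcal C$.

**Lemma 4** *Let $J$ be a set of at most $k^2$ indices. Let $\mathbf n_j\in\mathcal C$, $j\in J$, satisfy $\sum_{j\in J}\mathbf n_j\preceq C\mathbf p$. Then $\sum_{j\in J}K(\mathbf n_j,\mathbf e_j)\le C(2k+1)$.*

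**Proof** Take independent uniform signs $\varepsilon_j$, and set

$$\mathbf n:=\sum_{j\in J}\varepsilon_j\mathbf n_j\preceq C\mathbf p,\qquad\boldsymbol\zeta:=\sum_{j\in J}\frac{1+\varepsilon_j}{2}\,\mathbf e_j\in\Delta_{k^2}.$$

Then $\mathbb EK(\mathbf n,\boldsymbol\zeta)=\frac12\sum_jK(\mathbf n_j,\mathbf e_j)$. Split the second argument as

$$\boldsymbol\zeta=(\Pi\boldsymbol\zeta+k\mathbf o)+(\mathbf e^T\boldsymbol\zeta-k)\mathbf o.$$

The first summand lies in $\mathcal C$ by (10), so it contributes at most $C\,K(\mathbf p,\Pi\boldsymbol\zeta+k\mathbf o)=Ck$. The second contributes, in expectation, $\frac12K(\sum_j\mathbf n_j,\mathbf o)\le C/2$. ■

**Lemma 5** *Every finitely supported random point $\boldsymbol\xi$ of $V$ with mean $\mathbf p$ satisfies $\mathbb EK(\boldsymbol\xi,\boldsymbol\xi)\le15k+9$.*

**Proof** Write each value of $\boldsymbol\xi$ as a convex combination of unit vectors and flat points. This gives $\boldsymbol\xi=\boldsymbol\delta+\boldsymbol\psi$, with

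$$\boldsymbol\delta\ge\mathbf 0,\qquad\mathbf e^T\boldsymbol\delta\le1,\qquad\mathbf 0\preceq\boldsymbol\psi\preceq(k+1)\mathbf o.$$

Let $\boldsymbol\pi:=\mathbb E\boldsymbol\delta$, so that $\boldsymbol\pi\preceq\mathbf p$. Let $H$ index the $k^2$ largest entries of $\boldsymbol\pi$, and let $h$ be the smallest of these entries. Split $\boldsymbol\delta=\boldsymbol\delta_H+\boldsymbol\delta'$ into its parts on and off $H$. We bound the four terms of

$$
\mathbb EK(\boldsymbol\xi,\boldsymbol\xi)=\mathbb EK(\boldsymbol\xi,\boldsymbol\psi)+\mathbb EK(\boldsymbol\xi,\boldsymbol\delta_H)+\mathbb EK(\boldsymbol\psi,\boldsymbol\delta')+\mathbb EK(\boldsymbol\delta,\boldsymbol\delta').
$$

1. The first term is at most $(k+1)K(\mathbf p,\mathbf o)=k+1$.

2. The second term equals $\sum_{j\in H}K(\mathbf n_j,\mathbf e_j)$ with $\mathbf n_j:=\mathbb E[\delta_j\boldsymbol\xi]\in\mathcal C$. Since $\sum_{j\in H}\mathbf n_j\preceq\mathbf p$, Lemma 4 bounds it by $2k+1$.

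If $h=0$, then $\boldsymbol\delta'=\mathbf 0$ and we are done. Otherwise let $\pi'_j:=\min\{\pi_j,h\}$ and $\theta:=\mathbf e^T\boldsymbol\pi'\ge k^2h$. The vector $k^2\boldsymbol\pi'/\theta$ lies in $\Delta_{k^2}$ and has coordinate sum $k^2$. So (10) gives $\theta(1-1/k)\mathbf o\preceq\boldsymbol\pi'\preceq\mathbf p$. Also $\mathbb E\boldsymbol\delta'\le\boldsymbol\pi'$. We conclude that

$$
\theta\,\mathbf o\preceq2\mathbf p,\qquad\mathbf e^T\mathbb E\boldsymbol\delta'\le\theta,\qquad\mathbb E\delta'_j\le\theta/k^2\quad\forall\, j.\tag{12}
$$

3. By (12), the third term is at most
$$(k+1)K(\mathbf o,\mathbb E\boldsymbol\delta')\le(k+1)\frac2\theta K(\mathbf p,\mathbb E\boldsymbol\delta')\le2(k+1).$$

4. The fourth term equals $\frac{\theta}{k^2}\sum_jK(\mathbf N\mathbf e_j,\mathbf e_j)$, where $\mathbf N:=\frac{k^2}{\theta}\,\mathbb E[\boldsymbol\delta\boldsymbol\delta'^T]$.

   This matrix is nonnegative. By (12) and $\mathbf e^T\boldsymbol\delta\le1$, its column sums are at most 1, its total sum is at most $k^2$, and its $i$th row sum is at most $\lceil k^2\pi_i/\theta\rceil$. These conditions describe a bipartite flow polytope with integer capacities. Hence $\mathbf N$ is a convex combination of integer matrices $\mathbf X$ that satisfy the same conditions.

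   Such an $\mathbf X$ has at most $k^2$ nonzero columns and at most $k^2$ nonzero rows. Let $\boldsymbol\zeta\in\Delta_{k^2}$ be the indicator vector of the nonzero rows. Then $\mathbf{Xe}\le k^2\boldsymbol\pi/\theta+\boldsymbol\zeta$. By (10) and (12),
   $$
   \sum_j\frac{\theta}{k^2}\mathbf X\mathbf e_j\ \preceq\ \boldsymbol\pi+\frac{\theta}{k^2}\boldsymbol\zeta\ \preceq\ \mathbf p+2\theta\,\mathbf o\ \preceq\ 5\mathbf p .
   $$
   Lemma 4 gives $\frac{\theta}{k^2}\sum_jK(\mathbf X\mathbf e_j,\mathbf e_j)\le5(2k+1)$. By linearity, the same bound holds for $\mathbf N$.

The four bounds add up to $15k+9$. ■

**Theorem 5** *For every integer $k\ge2$ and $m=k^3$, there are a polytope $\mathcal U\subset\mathbb R^m_+$ with $\lambda\le k$ and an instance of (1) on $\mathcal U$ such that every nondegenerate distribution $\mu$ satisfies*

$$
z_{Aff}(\mathcal U)\ge1\qquad\text{and}\qquad L_\mu\le\frac{21}{k^2}.
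$$

*Thus no such distribution certifies a ratio below $m^{2/3}/21$, which is at least $\lambda^2/21$. On the same instance, $L_D$ with optimal multipliers certifies $m^{1/3}$.*

**Proof** Let $\mathcal U:=V+k^{-2}\mathbf e$. For $\boldsymbol\zeta\in\Delta_{k^2}$, the entries of $\Pi\boldsymbol\zeta$ lie in $[-1/k,1]$. Hence every $\mathbf v\in V$ satisfies $\mathbf v-\mathbf o\ge-k^{-2}\mathbf e$. It follows that $\mathcal U\subset\mathbb R^m_+$ and that $\mathbf o+(\mathbf v-\mathbf o)/k\in\operatorname{conv}\{\mathbf e_j\}$.

The points of symmetry of $\mathcal U$ form a convex set that is invariant under permutations of the coordinates. We may therefore take $\mathbf b_0=\mathbf o+k^{-2}\mathbf e$. The simplex $\operatorname{conv}\{\mathbf e_j\}+k^{-2}\mathbf e$ then shows that $\lambda\le k$. The claim about $L_D$ follows from Theorem 1 and $\Phi(\lambda)\le\lambda$.

The instance is as follows. The matrix $\mathbf A$ has the column $\mathbf e$ with cost 1, and the columns $\mathbf e_i-\mathbf e_j$, $i\ne j$, with cost 0. The matrix $\mathbf B$ has a column $-\mathbf v$ for each vertex $\mathbf v$ of $V$, and $\mathbf d=\mathbf 0$. The instance is feasible, since a large multiple of $\mathbf e$ dominates $\mathcal U$.

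Consider the multipliers of this instance on any polytope $\mathcal W\subset\mathcal U$. The condition $\mathbf A^T\mathbf w\le\mathbf c$ says that $\mathbf w=w_*\mathbf e$ with $w_*\le1/m$. For $w_*>0$, the equations in (7) say that $\sum_jv_j\mathbf b^j\in\mathcal W$ for every vertex $\mathbf v$ of $V$, and hence for every $\mathbf v\in V$. By linear programming duality,

$$
z_{Aff}(\mathcal W)=\max\Big\{\frac1m\sum_jb^j_j:\ \sum_jv_j\mathbf b^j\in\mathcal W\ \ \forall\,\mathbf v\in V\Big\}.\tag{13}
$$

For $\mathcal W=\mathcal U$, the choice $\mathbf b^j=\mathbf e_j+k^{-2}\mathbf e$ gives $z_{Aff}(\mathcal U)\ge1$.

Now let $\mathcal W=\mathcal U_\mu$, with $\mu$ finitely supported. Let $\boldsymbol\xi$ be the random point of $V$ obtained by translating $\mu$ by $-k^{-2}\mathbf e$, and let $\mathbf p$ be its mean. By nondegeneracy, $\mathbf M:=\mathbb E[\boldsymbol\xi\boldsymbol\xi^T]$ is invertible. Affine functions on the hyperplane $\mathbf e^T\mathbf v=1$ are restrictions of linear forms, so

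$$
\mathcal U_\mu-k^{-2}\mathbf e=\{\mathbf{Mg}:\ \mathbf g^T\mathbf v\ge0\ \ \forall\,\mathbf v\in V,\ \ \mathbf g^T\mathbf p=1\}.
$$

Take an optimal solution of (13), and let $\boldsymbol\Gamma$ be the matrix with columns $\mathbf b^j-k^{-2}\mathbf e$. Then $\boldsymbol\Gamma V\subset\mathcal U_\mu-k^{-2}\mathbf e$. Therefore the form $K(\mathbf x,\mathbf x'):=\mathbf x^T\mathbf M^{-1}\boldsymbol\Gamma\mathbf x'$ is nonnegative on $V\times V$, and $K(\mathbf p,\mathbf v)=1$ for all $\mathbf v\in V$. This is (11). Moreover,

$$\mathbb EK(\boldsymbol\xi,\boldsymbol\xi)=\operatorname{tr}(\mathbf M^{-1}\boldsymbol\Gamma\mathbf M)=\operatorname{tr}\boldsymbol\Gamma.$$

Lemma 5 now gives

$$
L_\mu=\frac1{k^2}+\frac{\operatorname{tr}\boldsymbol\Gamma}{m}\le\frac{16k+9}{k^3}\le\frac{21}{k^2}.\qquad ■
$$

Adding zero coordinates extends the order $m^{2/3}$ to all dimensions.

## 6 Concluding Remarks

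Table 1 summarizes the results.

| Lower bound | Guarantee in terms of the shape of $\mathcal U$ | Worst case on a simplex | Worst case over all polytopes |
|---|---|---|---|
| Dual critical scenarios | $\alpha(\mathcal U)\le\Phi(\lambda)$; $\alpha(\mathcal U)$ is tight for every polytope | $1$ | at most $2\sqrt m$ |
| Primal critical scenarios | none in terms of $\lambda$ alone | $\Theta(\sqrt m)$ | $\Theta(\sqrt m)$ |
| Dual decision rules | $\Phi(\lambda^2)$; the order $\lambda^2$ is tight | $1$ | $\Theta(m^{2/3})$ |

**Table 1** Worst-case values of $z_{Aff}/L$ on polytopes. Scenarios are taken from optimal multipliers. Dual decision rules use the best nondegenerate distribution.

The pattern observed by Bertsimas and Bidkhori (2015) is thus a theorem for dual critical scenarios. It can fail by a power of $m$ for each of the other two methods. Since $L_D$ needs only the multipliers of a problem that has already been solved, there is good reason to compute it routinely. Our guarantees concern the worst case, and on a particular instance either of the other bounds may still be the best one.

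Three questions remain open. The instance of Theorem 5 has exponentially many recourse variables, and we do not know the worst case of the best distribution on instances of polynomial size. We do not know whether $O(\alpha(\mathcal U))$ can be certified efficiently for sets that are given by an oracle and are not down-closed. Finally, it is natural to ask for an analogue of Theorem 1 with more than two stages.
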